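# THE GEOMETRIC MEDIAN SERVES ONLY √M AGENTS: MULTI-AGENT POLICY GRADIENT WITH INDEPENDENT GOALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The geometric median is a standard defense against Byzantine attackers in multi-agent policy gradient methods. We ask how many of $M$ agents reach their own goals under this defense when the goals do not conflict at all. For $M\ge5$ and almost every initialization, the answer is exactly the integer nearest to $\sqrt M$, even though nobody attacks. Each attacker that sends zero lowers this number by one. We prove the law for non-convex losses in continuous time, and for quadratic losses with a fixed step size. A finite-time bound extends the obstruction to shared parameters and noisy gradients.

## 1. INTRODUCTION

In cooperative reinforcement learning, agents with private losses train one joint policy. Cao and Lai [1] proposed MMPG, in which a central controller updates the policy along the geometric median of the agents' policy gradients. Their analysis requires the honest gradients to cluster around a common vector. Their test problem, in which each of $M$ agents navigates to its own landmark, suggests a different geometry. If each loss depends only on its agent's part of the policy, then the gradients are orthogonal. All goals are then compatible, and ordinary policy gradient treats each agent as if it were alone. How many agents reach their landmarks under MMPG?

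Many guarantees are known for robust aggregation. [2] and [3] analyze the geometric median in distributed learning, and [4] proves global convergence of robust policy gradient for a common reward. [5] shows that median-type rules can fail on heterogeneous data without attackers. [6] gives tight error bounds under $(G,B)$-gradient dissimilarity, provided that the robustness coefficient of the rule is below $1/B^2$. Orthogonal gradients have $G=0$ and $B^2=M-1$, so that result does not give convergence for the geometric median. The closest work is [7]. It characterizes the outputs that attackers can force through a balance of unit vectors, and deduces that high-dimensional regression can be manipulated.

The same balance shows that about $\sqrt M$ zero gradients can hold the median at the origin. It does not say where training ends, since no gradient vanishes in finite time and many could vanish together in the limit. In this paper, we determine the outcome.

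- For almost every initialization, exactly $\mathrm{round}(\sqrt M)$ agents reach their goals, whatever the dimensions, curvatures and distances (Theorems 1 and 2).
- The typical agent moves no farther than a constant times the distance needed by the $10\sqrt M$ easiest agents. A version of this bound holds with parameter sharing and noise (Theorem 3). On simple random instances, MMPG with exact gradients removes only an $O(M^{-1/2})$ fraction of the removable loss.

The main step is to prove that the derivative of the median's weights has a fixed sign in every principal minor. Consequently, training expands volume near ties, and ties persist only on a null set. Volume expansion was used for a different purpose, in zero-sum games, in [8].

## 2. MODEL

Consider a product of $M\ge5$ Markov decision processes with policy $\pi(a|s;\theta)=\prod_m\pi_m(a^m|s^m;\theta_m)$, where $\theta=(\theta_1,\dots,\theta_M)$. Agent $m$ incurs a loss that depends only on its own state and action. Its expected discounted loss therefore has the form
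$$L_m(\theta)=f_m(\theta_m).\tag{1}$$
The team loss is $L=\sum_mL_m$. We relax (1) in Theorem 3.

An honest agent sends $g_m=\nabla L_m(\theta)$. A fixed set of $q<M/2$ attackers, possibly empty, sends $g_m=0$. We call an honest agent *served* if its gradient tends to zero during training.

Let $z\ge2$ be the integer nearest to $\sqrt M$. Equivalently,
$$z^2-z<M\le z^2+z.\tag{2}$$
The letters $c,C$ denote positive constants that may change from line to line. We write $u\asymp v$ for $cv\le u\le Cv$.

## 3. ALGORITHM

With $\eta$ equal to $M$ times the step size of [1], MMPG and its continuous-time version are
$$\theta^{k+1}=\theta^k-\eta\,\mathrm{med}\{g_1,\dots,g_M\},\tag{3}$$
$$\dot\theta=-\mathrm{med}\{g_1,\dots,g_M\}.\tag{4}$$
The geometric median minimizes $\sum_m\|g_m-x\|$. It lies in the convex hull of the inputs and is unique unless they are collinear. A point $x$ is a median if and only if [9]
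$$\Big\|\sum_{m:\,g_m\ne x}\frac{g_m-x}{\|g_m-x\|}\Big\|\le\#\{m:g_m=x\}.\tag{5}$$

In this section the honest inputs are orthogonal and nonzero. By (2) and (5), the median is $0$ exactly when $q\ge z$. **For Lemmas 1–4, assume $q<z$.**

The median $x$ is then not an input. Indeed, the unit vectors from an honest input to the other inputs have pairwise positive inner products, which violates (5). Put
$$a_m=\|g_m\|,\qquad r=\|x\|,\qquad\delta_m=\|g_m-x\|,\qquad\omega=\Big(\sum_m\delta_m^{-1}\Big)^{-1}.$$
Then $x=\sum_mw_mg_m$ with weights $w_m=\omega/\delta_m$. By orthogonal invariance and the implicit function theorem, the weights are smooth functions of the honest lengths $a\in(0,\infty)^{M-q}$.

Define
$$y_m=\frac{w_ma_m}{r},\qquad\kappa=\frac\omega r,\qquad p_m=1-2w_m,\qquad\xi=1-4\kappa^2.$$
Orthogonality gives $r^2=\sum_mw_m^2a_m^2$ and $\delta_m^2=r^2+p_ma_m^2$. Hence
$$\sum_mw_m=\sum_my_m^2=1,\qquad\kappa^2=w_m^2+p_my_m^2,\qquad\xi=p_m(2-p_m-4y_m^2).\tag{6}$$

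**Lemma 1.** *Let $w_{[3]}$ be the third largest weight. For every $m$,*
$$2p_m\ge\xi\ge w_{[3]}/4,\qquad w_m\le\kappa<\tfrac12,\qquad y_m\le\frac{\kappa}{1-w_m},\qquad y_m^2\le2\kappa^2.$$
*In particular, $\kappa^2\ge1/(2M)$.*

*Proof.* Let $j$ have the largest weight. For $m\ne j$ we have $p_m\ge w_{[3]}>0$ and $4y_m^2=1+2w_m-\xi/p_m$. Summing over $m\neq j$ gives
$$\xi\sum_{m\ne j}p_m^{-1}\ge M-5+2(1-w_j)>0.\tag{7}$$
Thus $\xi>0$, so $\kappa<1/2$ and, by (6), no $p_m$ ever vanishes.

When the honest lengths are equal, the honest weights are equal and each attacker has weight $\kappa$. So all $p_m$ are positive there, and by connectedness they are positive everywhere. Now (7) gives $\xi\ge w_{[3]}(M-4)/(M-1)\ge w_{[3]}/4$. Also, (6) gives $\xi\le2p_m$ and $w_m\le\kappa$.

The component of $g_m-x$ along $g_m$ shows that $\delta_m\ge(1-w_m)a_m$. Hence $y_m=\kappa a_m/\delta_m\le\kappa/(1-w_m)$. Finally,
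$$4y_m^2=2-p_m-\xi/p_m\le2-2\sqrt\xi\le8\kappa^2.\qquad\blacksquare$$

Rank all $M$ agents so that $a_{(1)}\le\dots\le a_{(M)}$. The attackers occupy the first $q$ ranks. Let $W$ be the total weight of the ranks above $z$.

**Lemma 2.** *With constants depending only on $M$, we have $c\,a_{(z)}\le r\le C\,a_{(z+1)}$. Each of the first $z$ ranks has weight at least $c$, and*
$$W\le C\big(a_{(z)}/a_{(z+1)}\big)^{2/3}.\tag{8}$$

*Proof.* Let $u=r/a_{(z)}$. At ranks $z$ and above, $w_m\le uy_m$. Therefore $1\le(z-1)\kappa+u\sqrt M$. At these ranks, (6) also gives $\kappa^2\le(1+u^2)y_m^2$. There are at least $(z-1)^2+1$ of them by (2), so
$$1\le(z-1)\sqrt{\frac{1+u^2}{(z-1)^2+1}}+u\sqrt M.$$
This forces $u\ge c$. The lower bound on the first $z$ weights now follows from
$$w_m\ge\kappa r/(r+a_m).\tag{9}$$

Next we show that $W\le6\epsilon^2$, where $\epsilon=a_{(z)}/r$. We may assume $\epsilon<1$. In the first $z$ ranks, $y_m\le\epsilon w_m\le\epsilon\kappa$. These ranks contribute at most $\epsilon^2$ to $\sum_my_m^2$, and (6) gives $z\kappa\sqrt{1-\epsilon^2}\le1-W$.

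There are at most $z^2$ other ranks, and at most one of them has weight above $W/2$. By Lemma 1,
$$1-\epsilon^2\le\kappa^2\Big[\frac1{(1-W)^2}+\frac{z^2-1}{(1-W/2)^2}\Big].$$
Since $(1-W)/(1-W/2)\le1-W/2$, the last two inequalities imply
$$(1-\epsilon^2)^2\le1-(1-z^{-2})W/2\le1-3W/8.$$
Hence $W\le6\epsilon^2$.

We also have $W\le\sqrt M\,r/a_{(z+1)}$. Multiplying its square by $W\le6\epsilon^2$ proves (8). Finally, if $r\ge a_{(z+1)}$, then (9) gives $\kappa/2\le W\le6\epsilon^2$, so $r\le Ca_{(z)}$. ∎

The next lemma says, in a strong form, that an agent gains weight as its gradient shrinks. For honest $i,j$, let
$$Q_{ij}=-\frac{\partial w_i}{\partial\log a_j}.$$

**Lemma 3.** *All principal minors of $Q$ are nonnegative. If $a_{(z+1)}\le Ba_{(z)}$, then $Q_{mm}\le Cw_m$ for every honest $m$, and $Q_{mm}\ge c$ for the agent of rank $z$. These constants depend only on $M$ and $B$.*

*Proof.* Put $\Gamma_m=\kappa^2-w_my_m^2=w_m^2+(1-3w_m)y_m^2$. By Lemma 1, $\kappa^2p_m\le\Gamma_m\le\kappa^2$. Define
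$$\beta_m=\frac{w_m}{4\Gamma_m},\qquad\nu_m=\frac{p_mw_my_m^2}{\Gamma_m},\qquad P=\sum_mp_m^{-1}.$$
The last identity of (6) reads $\xi=p_m(2-p_m)-p_m(1-p_m)^2a_m^2/r^2$. Differentiating it gives
$$-dw_m=\nu_m(d\log a_m-d\log r)+\beta_m\,d\xi/2,\tag{10}$$
where the first term is absent for attackers, who have $\nu_m=0$.

Summing $4y_m^2=2-p_m-\xi/p_m$ and using $\sum_mp_m=M-2$ gives $\xi P=M-2$. Thus
$$\sum_mdw_m=0,\qquad-\sum_mp_m^{-2}dw_m=\frac P\xi\cdot\frac{d\xi}2.$$
Let $U$ have rows $(\nu_m,-\beta_m)$, let $V$ have rows $(1,p_m^{-2})$, and put $S=V^\top U+\mathrm{diag}(0,P/\xi)$. Substituting (10) into the two constraints gives
$$S\,(d\log r,\ d\xi/2)^\top=V^\top\mathrm{diag}(\nu)\,d\log a.\tag{11}$$

For a set $I$ of honest agents, let $U_I,V_I$ contain the corresponding rows. With $E=P/\xi-\sum_mp_m^{-2}\beta_m$, we have
$$\Delta_I:=\det(S-V_I^\top U_I)=\Big(E+\sum_{m\in I}\frac{\beta_m}{p_m^2}\Big)\sum_{m\notin I}\nu_m+\sum_{m\notin I}\beta_m\sum_{m\notin I}\frac{\nu_m}{p_m^2}.$$

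We claim that $E>0$. From (6), $4\Gamma_mp_m-w_m\xi=p_m^2(4y_m^2-w_m)$. Therefore
$$4\xi E=\sum_m\frac{4y_m^2-w_m}{\Gamma_m}.$$
Whenever a numerator is negative, $\Gamma_m\ge\kappa^2-w_m^2/4\ge3\kappa^2/4$. So every term is at least $(4y_m^2-\frac43w_m)/\kappa^2$, and these lower bounds sum to $8/(3\kappa^2)>0$.

It follows that $\Delta_I\ge0$ and $\Delta_\emptyset>0$. By (10), (11) and Sylvester's determinant identity,
$$\det Q_{II}=\det(\mathrm{Id}-U_IS^{-1}V_I^\top)\prod_{m\in I}\nu_m=\frac{\Delta_I}{\Delta_\emptyset}\prod_{m\in I}\nu_m\ge0.$$

Now suppose that $a_{(z+1)}\le Ba_{(z)}$. Lemma 2 gives $r\asymp a_{(z)}\asymp a_{(z+1)}$. By (9), the first $z+1\ge3$ ranks have weight at least $c$. Lemma 1 then shows that $\xi$ and all $p_m,\Gamma_m$ are $\asymp1$. Hence $E\le C$, $\beta_m\asymp w_m$ and $\nu_m\asymp w_my_m^2$.

At both ranks $z$ and $z+1$ we have $w_m\asymp y_m\asymp1$. Thus $\Delta_I\asymp1$ whenever $|I|\le1$. This gives $Q_{mm}\asymp w_my_m^2$, which implies both bounds. ∎

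## 4. CONVERGENCE ANALYSIS

We first treat the flow (4), then a fixed step size, and finally shared parameters and noise.

**Assumption 1.** *Each honest $f_m$ is twice continuously differentiable, with $\|\nabla^2f_m\|\le\Lambda$.*

Let $\phi_m^\tau$ be the gradient flow of $f_m$. Given a starting point with $\nabla f_m(\theta_m^0)\ne0$, put
$$a_m(\tau)=\|\nabla f_m(\phi_m^\tau\theta_m^0)\|,\qquad h_m(\tau)=-\frac{d}{d\tau}\log a_m(\tau).$$
The number $h_m$ is a Rayleigh quotient of the Hessian. Hence $|h_m|\le\Lambda$ and $a_m$ never vanishes.

We call $\theta^0$ *regular* if every honest agent has a nonzero gradient and $\liminf_{\tau\to\infty}h_m(\tau)>0$. The second condition holds whenever each agent, training alone, would converge to a local minimum with positive definite Hessian.

For $q<z$, the solution of (4) is $\theta_m(t)=\phi_m^{\tau_m(t)}\theta_m^0$, where the *clocks* $\tau_m$ solve
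$$\dot\tau_m=w_m\big((a_j(\tau_j))_j\big),\qquad\tau(0)=0.\tag{12}$$
From a regular start, an agent is served if and only if its clock diverges. It then reaches the same limit as it would alone. Otherwise it converges to a point where its gradient is nonzero.

**Lemma 4.** *From a regular start, at least $z-q$ agents are served. If more are served, then $a_{(z+1)}/a_{(z)}$ is bounded along the trajectory.*

*Proof.* By Lemma 2, at every time at least $z-q$ honest agents have weight at least $c$. If fewer were served, the sum of the unserved clocks would grow at rate at least $c$, a contradiction.

Consequently, after some time the honest agents in the first $z$ ranks are all served, and every served agent satisfies $h_m\ge\mu$ for some $\mu>0$. Suppose that $a_{(z)}/a_{(z+1)}<\epsilon$ at a later time, where $\epsilon<1$ is small. Let $Z$ consist of the first $z$ ranks at that time, and put
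$$R=\max_{m\in Z}a_m\Big/\min_{m\notin Z}a_m.$$

While $R<\epsilon$, Lemma 2 shows that $\log a_m$ decreases at rate at least $c\mu$ for honest $m\in Z$. For $m\notin Z$, it decreases at rate at most $C\Lambda\epsilon^{2/3}\le c\mu/2$. So $R$ stays below $\epsilon$ and decays exponentially. By (8), the weights outside $Z$ are integrable, and only $z-q$ agents are served. ∎

**Theorem 1.** *Under Assumption 1, for Lebesgue almost every regular start, the flow (4) serves exactly*
$$\max\{\mathrm{round}(\sqrt M)-q,\ 0\}$$
*honest agents.*

*Proof.* If $q\ge z$, the median is zero and nothing moves. So let $q<z$, and let $\mathcal N$ be the Borel set of regular starts from which more than $z-q$ agents are served. By Lemma 4, it suffices to show that $\mathcal N$ is null.

Fix a regular $\theta^0$. For $s\in[0,1]^{M-q}$, let $\Phi_s\theta^0$ be obtained by applying $\phi_m^{s_m}$ to each honest block. Training from $\Phi_s\theta^0$ corresponds to solving (12) with $\tau(0)=s$.

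Let $J_t(s)$ be the Jacobian determinant of $s\mapsto\tau(t)$. This map is injective and takes values in $[0,1+t]^{M-q}$. Therefore
$$\int_{[0,1]^{M-q}}J_t(s)\,ds\le(1+t)^{M-q}.\tag{13}$$
On the other hand, Liouville's formula gives
$$\frac d{dt}\log J_t=\sum_{m\text{ honest}}Q_{mm}h_m.$$

Suppose that $\Phi_s\theta^0\in\mathcal N$. By Lemma 4, the bounds of Lemma 3 hold along this trajectory. For large $t$, every served agent contributes a nonnegative term, and the agent of rank $z$ contributes at least a positive constant. An unserved agent contributes at least $-C\Lambda w_m$, which is integrable in time. Hence $J_t(s)$ grows exponentially.

Fatou's lemma and (13) show that $\liminf_tJ_t(s)/(1+t)^{M-q}$ is finite for almost every $s$. So $\{s:\Phi_s\theta^0\in\mathcal N\}$ is null. If $\theta^0$ is not regular, this set is empty. By Fubini's theorem, $\Phi_s^{-1}\mathcal N$ is null for some $s$. Since $\Phi_s$ is a diffeomorphism, $\mathcal N$ is null. ∎

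The exceptional set cannot be removed. When $q=0$, identical agents with identical starts are all served, by symmetry.

For a fixed step size we use all the principal minors of $Q$. We also use the Gale–Nikaidô theorem [10]: a differentiable map on a rectangle is injective if all principal minors of its Jacobian are everywhere positive.

**Theorem 2.** *Let $f_m(\theta_m)=\frac12(\theta_m-b_m)^\top H_m(\theta_m-b_m)$, where $H_m\ne0$ and $0\preceq H_m\preceq\Lambda\,\mathrm{Id}$. For every $0<\eta<2/\Lambda$ and almost every $\theta^0$, MMPG (3) serves exactly $\max\{\mathrm{round}(\sqrt M)-q,0\}$ honest agents.*

*Proof.* Again we may assume $q<z$. Let $\lambda_{mj}\ge\mu>0$ be the nonzero eigenvalues of the honest $H_m$. For almost every start, the corresponding components of $\theta_m-b_m$ are nonzero. Let $\ell_{mj}$ be the logarithms of their absolute values. Then $a_m^2=\sum_j\lambda_{mj}^2e^{2\ell_{mj}}$, and one iteration is the map
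$$\Psi(\ell)_{mj}=\ell_{mj}+\log(1-\eta\lambda_{mj}w_m).$$

Since $w_m<1/2$, an iteration lowers $\log a_m$ by an amount $\asymp w_m$. Thus agent $m$ is served exactly when its weights have infinite sum. The proof of Lemma 4 applies with sums in place of integrals. It remains to show that $a_{(z+1)}/a_{(z)}$ stays bounded only for a null set of starts.

First, $\Psi$ is injective. Given its value, a preimage is determined by its honest weights $w\in(0,\frac12)^{M-q}$. That preimage has $\log a_m=F_m(w_m)$, where $F_m$ depends only on the given value and $F_m'>0$. Write $\mathbf w(\cdot)$ for the honest weights as a function of $\log a$. Then $w$ is a zero of $w\mapsto w-\mathbf w(F(w))$. The Jacobian of this map is $\mathrm{Id}+Q\,\mathrm{diag}(F')$, whose principal minors are positive by Lemma 3. So the zero is unique.

Second, $\Psi$ expands volume. The chain rule and Sylvester's identity give $\det\nabla\Psi=\det(\mathrm{Id}+\mathrm{diag}(u)Q)$, where
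$$u_m=\sum_j\frac{\partial\log a_m}{\partial\ell_{mj}}\cdot\frac{\eta\lambda_{mj}}{1-\eta\lambda_{mj}w_m}\ge\eta\mu.$$
Here we used that the partial derivatives are nonnegative and sum to one. Expanding in principal minors gives $\det\nabla\Psi\ge1+\eta\mu\operatorname{tr}Q$.

By Lemma 3, the Jacobian determinant of $\Psi^k$ therefore grows exponentially along every orbit with bounded $a_{(z+1)}/a_{(z)}$. But $\Psi^k$ maps each unit cube injectively into a cube of side $1+Ck$. Fatou's lemma finishes the proof as before. ∎

**Remark 1.** On a convergent run of (3), no other behavior of the same attackers leaves fewer agents served. The median tends to zero, so if $u$ honest agents are unserved, (5) gives $\sqrt u\le M-u$ in the limit. By (2), this means $M-u\ge z$.

**Remark 2.** Robustness alone does not force the square root. In the setting of Theorem 2 without attackers, a rule that averages $M-q'$ of its inputs, such as minimum-diameter averaging [11], selects at least $M-q'$ agents infinitely often. It serves all of them.

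We now allow shared parameters and inexact gradients, and bound how far the policy can move.

**Assumption 2.** *The losses are $L_m(\theta)=f_m(A_m\theta)$. The matrix $A$ obtained by stacking the $A_m$ satisfies $\|AA^\top-\mathrm{Id}\|\le\rho\le1/10$. Every message satisfies $\|g_m-\nabla L_m(\theta)\|\le\sigma$.*

The errors may be arbitrary, so they can include sampling and truncation errors. An attacker sending zero corresponds to $f_m=0$.

Let $v_m$ be $\nabla f_m(A_m\theta)$ placed in block $m$, and now write $a_m=\|v_m\|$. The $v_m$ are orthogonal and $\nabla L_m=A^\top v_m$. For every $v$, we have $0.94\|v\|\le\|A^\top v\|\le1.05\|v\|$.

**Lemma 5.** *Under Assumption 2, let $\mathcal E$ be a set of $n\ge10\sqrt M$ agents. A median $x$ of norm $r$ can be written as a convex combination $\sum_mw_mg_m$ with*
$$\sum_{m\in\mathcal E}w_ma_m\ge\frac{n(r-10\sigma)}{6\sqrt M}.$$

*Proof.* Note that $M\ge100$. We may assume $\sigma<r/10$. At most one input equals $x$, because $g_i=g_j=x$ would give $0.94a_i\le2\sigma$ and hence $r\le4\sigma$.

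Take any $i$ such that $\delta_j=\|g_j-x\|>0$ for all $j\ne i$. Put
$$\omega'=\Big(\sum_{j\ne i}\delta_j^{-1}\Big)^{-1},\quad w_j'=\frac{\omega'}{\delta_j},\quad\bar g=\sum_{j\ne i}w'_jg_j,\quad\bar a^2=a_i^2+\sum_{j\ne i}(w_j'a_j)^2.$$
Then $x=w_ig_i+(1-w_i)\bar g$, where $w_i=1$ if $x=g_i$ and $w_i=\omega/\delta_i$ otherwise. It follows that $r\le1.05\bar a+\sigma$, so $r\le1.17\bar a$. Also,
$$\|g_i-\bar g\|\ge0.94\bar a-2\sigma\ge0.7\bar a.$$

For $j\ne i$ we have $\omega'=w_j'\delta_j\le w_j'(1.05a_j+1.1r)$. Taking Euclidean norms over $j$ gives $\omega'\sqrt{M-1}\le2.34\bar a$. Condition (5) gives $w_i\|g_i-\bar g\|=\|x-\bar g\|\le\omega'$. Together these imply $w_i<1/2$.

Thus $x$ is not an input, and the argument applies to every $i$. It yields $\delta_i=(1-w_i)\|g_i-\bar g\|\ge0.35a_i$, and so $w_ia_i\le\omega/0.35$. Therefore
$$0.9r\le1.05\Big(\sum_iw_i^2a_i^2\Big)^{1/2}\le3\omega\sqrt M.$$
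Summing $\omega\le w_m(1.05a_m+1.1r)$ over $\mathcal E$ now gives
$$1.05\sum_{m\in\mathcal E}w_ma_m\ge\frac{0.3nr}{\sqrt M}-1.1r\ge\frac{0.19nr}{\sqrt M}.\qquad\blacksquare$$

**Theorem 3.** *Under Assumption 2, let $\mathcal E$ be a set of $n\ge10\sqrt M$ agents whose losses $f_m$ are bounded below and have $\Lambda$-Lipschitz gradients. Suppose that these losses satisfy $\|\nabla f_m\|^2\ge2\mu(f_m-\inf f_m)$ at the iterates, where $0<\mu\le\Lambda$. Put*
$$\chi=\Lambda/\mu,\qquad D_m=\sqrt{2(f_m-\inf f_m)/\mu}.$$
*If $\eta\le1/\Lambda$ and $\rho\le\frac1{30}\sqrt{n/(\chi M)}$, then for every $K$, MMPG satisfies*
$$\frac1{\sqrt M}\sum_{k<K}\|\theta^{k+1}-\theta^k\|\le\frac{24}n\sum_{m\in\mathcal E}D_m(A_m\theta^0)+50\,\eta K\sigma\sqrt{\frac\chi n}.\tag{14}$$

*Proof.* Take the weights from Lemma 5 and put $X=\sum_mw_mv_m$. Then $\|x-A^\top X\|\le\sigma$ and $\|X\|\le(r+\sigma)/0.94$. Hence
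$$\|Ax-X\|\le1.1\rho r+1.2\sigma.$$

Let $m\in\mathcal E$. The step $-\eta w_m\nabla f_m$ lowers $f_m$ by at least $\eta w_ma_m^2/2$. By the gradient inequality and concavity of the square root, it lowers $D_m$ by at least $\eta w_ma_m/2$. Moreover, $D_m$ is $\sqrt\chi$-Lipschitz, because $\|\nabla f_m\|^2\le2\Lambda(f_m-\inf f_m)$.

By Lemma 5 and the Cauchy–Schwarz inequality, one iteration therefore lowers $\sum_{m\in\mathcal E}D_m$ by at least
$$\frac{\eta n(r-10\sigma)}{12\sqrt M}-\eta\sqrt{\chi n}\,(1.1\rho r+1.2\sigma)\ \ge\ \frac{\eta nr}{24\sqrt M}-2.04\,\eta\sigma\sqrt{\chi n}.$$
Summing over the iterations, and using $\eta r=\|\theta^{k+1}-\theta^k\|$ and $D_m\ge0$, proves (14). ∎

The left side of (14) bounds the root-mean-square displacement per agent, up to a factor of $1.05$. The right side does not depend on how far the agents outside $\mathcal E$ need to travel.

## 5. EXAMPLES

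In this section, we apply the theorems to two navigation tasks.

**Choosing a heading.** Agent $m$ picks a direction $u\in\{0,\frac\pi2,\pi,\frac{3\pi}2\}$ with probability $\frac14(1+\frac12\cos(u-\theta_m))$. It incurs the loss $1-\cos(u-b_m)$, where $b_m$ is the bearing of its landmark. With discount factor $\gamma$,
$$f_m(\theta_m)=\frac{1-\frac14\cos(\theta_m-b_m)}{1-\gamma}.$$
The loss and the first two derivatives of the log-policy are bounded, as [1] requires. Almost every start is regular.

For five agents, the team size used in [1], the flow serves exactly two. With two attackers sending zero, it serves none. Under the inverse attack of [1], an attacker acts as an agent with loss $-f_m$. So with two such attackers, at least one of the three honest agents is unserved.

For large $M$, draw the initial headings independently and uniformly. Run (3) with exact gradients and $\eta\le1/\Lambda$, where $\Lambda=1/(4(1-\gamma))$. With probability tending to one, the $\lceil10\sqrt M\rceil$ best-aligned agents start within $O(M^{-1/2})$ of their bearings. Their losses never increase, so Theorem 3 applies with $\mu=\Lambda/2$ and gives $\sup_k\|\theta^k-\theta^0\|=O(1)$. The team loss thus falls by only $O(\Lambda\sqrt M)$, although $\Theta(\Lambda M)$ could be removed.

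This is consistent with Theorem 1 of [1], whose error term must bound the distance between $M\nabla L_m$ and $\nabla L$. Under (1),
$$\frac1M\sum_m\|M\nabla L_m-\nabla L\|^2=(M-1)\|\nabla L\|^2,$$
so that term does not vanish as the number of sampled trajectories grows.

**A shared policy.** Let agent $m$ choose a Gaussian position with mean $A_m\theta$ and fixed variance. It pays half its squared distance to a landmark $b_m$. The landmarks are independent and uniform on $[-1,1]$, and $A\in\mathbb R^{M\times d}$ has independent $\mathcal N(0,1/d)$ entries, with $d\ge M$. This is also overparameterized least squares, so almost surely all goals can be met at once.

Take $\theta^0=0$ and $\eta\le1$. The singular values of $A$ lie within $2\sqrt{M/d}$ of one with probability at least $1-2e^{-M/2}$ [12]. For $d/M$ sufficiently large, Theorem 3 applies with $\rho=8\sqrt{M/d}$ and $n=\lceil\max\{10\sqrt M,900\rho^2M\}\rceil$.

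With probability tending to one, the $n$ nearest landmarks are within $2n/M$ of the origin and $\|b\|^2\asymp M$. The fraction of the excess loss removed in $K$ iterations is then
$$O\big(M^{-1/2}+M/d+\eta K\sigma M^{-1/4}\big).$$
For large $M$ and $d/M$, halving the excess loss therefore takes $\Omega(M^{1/4}/(\eta\sigma))$ iterations. This lower bound grows as the gradient estimates improve. With exact gradients, the excess loss is never halved.

## 6. CONCLUSION

We have shown that when $M$ agents have independent goals, geometric-median training generically serves exactly $\mathrm{round}(\sqrt M)$ of them, and one fewer for each attacker that sends zero. We have also shown that the easiest few agents limit the progress of the whole team, including under weak parameter sharing and small gradient errors. The exact count for non-quadratic losses with a fixed step size remains open. So does the case of optima at infinity, such as those of unregularized softmax policies.
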